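# The Label Cost of a New Feature in Trapezoidal Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a trapezoidal data stream, new features keep arriving, and previously labeled instances never acquire them. We ask how many labels are needed to compete, after every arrival, with the best linear classifier on the features then available. Examples are i.i.d. from an arbitrary distribution, with no margin or noise assumption. With $d$ features in all, retraining costs order $d$ labels per feature. We show that $d^{o(1)}$ labels per feature and polynomially many unlabeled instances suffice to learn separable data. For error within a factor $\alpha$ of the optimum, we determine the exponent of the per-feature cost of instance-irrelevant querying: it is exactly $1/(1+\lfloor\log_2\alpha\rfloor)$. For $\alpha=1$, we prove that the total cost is $\Theta(d)$ labels with instance-regulated queries and $\Theta(d^2)$ with instance-irrelevant queries. This last saving provably requires long streams. Both upper bounds extend to multiclass classification.**

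***Index Terms*— Agnostic learning, label complexity, multiclass classification, online active learning, trapezoidal data streams.**

## I. Introduction

Online active learning seeks accurate predictions from few labels. Liu, Fan, Li, and Gao [1] brought it to trapezoidal data streams, whose feature space expands over time. Their experiments suggest that a small fraction of the labels is enough. They also suggest that *instance-regulated* queries, which depend on the current instance, do better than *instance-irrelevant* ones.

The mistake bounds in [1] leave both observations unexplained. They do not bound the number of queries. Moreover, their comparators are truncations of a single weight vector, whereas one new feature can change the best weight of every old feature. Refitting those weights seems to require a fresh labeled sample, since the old examples lack the new feature.

We show that most of this relabeling is unnecessary. Let $\mathrm{OPT}_k$ be the least error of a linear classifier on the first $k$ features. We require error at most $\alpha\,\mathrm{OPT}_k+\varepsilon$ for every $k\le d$. For small fixed $\varepsilon$, the contributions are the following.

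1) For every fixed $L$, the factor $\alpha=2^{L-1}$ is achievable with $O(d^{1/L}\log d)$ labels per feature and polynomially many unlabeled instances (Theorem 1). Letting $L$ grow, a separable problem can be learned when only $d^{o(1)}$ labels are bought at each dimension.
2) This trade-off is optimal for instance-irrelevant queries. No factor below $2^L$ is achievable with an exponent below $1/L$ (Theorem 4).
3) Instance-regulated queries achieve $\alpha=1$ with $O(d)$ labels in total (Theorem 2). Instance-irrelevant queries need $\Omega(d^2)$ labels for every $\alpha<2$ (Theorem 5). On a fixed feature space, both strategies need $\Theta(d)$ labels, so the gap is created by feature growth.

The results are information-theoretic, and our algorithms are not computationally efficient. The algorithm of Theorem 2 also uses exponentially many unlabeled instances. Theorem 5 shows that this number cannot be made polynomial in $d$ and $1/\varepsilon$.

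Section II reviews earlier work. Section III gives the binary algorithms and their analysis, and Section IV treats multiple classes. Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

### A. Learning With Growing or Missing Features

Zhang *et al.* [2] studied passive-aggressive learning on trapezoidal streams. The algorithms of [1] add the randomized queries of [3], [4]. These methods are efficient and allow arbitrary sequences, but they compete with the hinge loss of one vector. Xu *et al.* [5] give generalization bounds for several feature-increment strategies, and Yang and Yao [6] study sparse regression with expanding observables.

Closest to Theorem 1 is the work of Risebrow and Berrett [7]. They show that unlabeled data reduce the effective dimension of linear regression when labeled examples lack blocks of features. They assume a well-specified model, well-conditioned sub-Gaussian covariates, and a fixed number of blocks. Kou, Wang, and Meka [8] use complete unlabeled data to learn large-margin halfspaces under independent random erasures. For 0–1 error at every dimension under an arbitrary distribution, we know of no earlier improvement over retraining.

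### B. Techniques

Our selection step follows the minimum-distance method of Yatracos [9] and its improper factor-two version by Bousquet, Kane, and Moran [10]. The simulator adapts the boosting proofs of regularity and leakage-simulation lemmas [11]–[13]. Algorithm 2 combines an energy increment [14], products of neighboring labels [15], and hot-deck imputation [16]. The lower bounds use moment matching, as in [17], and a connection between parities and halfspaces, as in [18].

The main new ingredients are Lemma 2, its recursive use, and the construction showing that the resulting loss is unavoidable.

## III. Reusing Labels in Trapezoidal Data Streams

### A. Problem Setting and Background

Let $P$ be an unknown distribution on $\mathbb R^d\times\{0,1\}$, where $d\ge2$ is known. Let $\Pi_kx$ denote the first $k$ coordinates of $x$. A classifier $G$ takes values in $[0,1]$, read as its probability of predicting 1. Write
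$$\|f\|=\mathbb E|f|,\qquad \mathrm{err}(G)=\|G-y\|,\qquad \mathrm{dist}(h,\mathcal G)=\min_{G\in\mathcal G}\|h-G\|.$$
For $w\in\mathbb R^k$, let $h_w(x)=\mathbb I(w\cdot\Pi_kx>0)$, and let $\mathrm{OPT}_k=\inf_{w\in\mathbb R^k}\mathrm{err}(h_w)$.

Learning proceeds in stages $k=1,\dots,d$. In stage $k$, the learner draws independent examples one at a time and sees $\Pi_kx$. It may query $y$ before the next draw. It ends the stage by producing a classifier $G_k$ on $\mathbb R^k$.

For $\varepsilon,\delta\in(0,1/2)$, the learner is *$(\alpha,\varepsilon,\delta)$-accurate* if, for every $P$, with probability at least $1-\delta$,
$$\mathrm{err}(G_k)\le\alpha\,\mathrm{OPT}_k+\varepsilon\qquad\text{for all }k\le d. \tag{1}$$
It is *instance-irrelevant* if each query decision is made before the current instance is seen. The decision may depend on the whole past. An *instance-regulated* learner has no such restriction.

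We count three resources, each in the worst case over $P$:

- $s$, the maximum number of labels queried in one stage;
- $Q$, the expected total number of labels;
- $N$, the expected total number of instances drawn.

This model covers any fixed schedule of dimensions $d_1\le d_2\le\cdots\le d$. Start stage $k$ once stage $k-1$ has ended and $d_t\ge k$, ignoring surplus features. In each round, either the instance is consumed by a stage or $G_{d_t}$ is available. If $M_t$ indicates a mistake, (1) therefore gives, on **every** time interval $I$,
$$\mathbb E\sum_{t\in I}M_t\le\alpha\sum_{t\in I}\mathrm{OPT}_{d_t}+(\varepsilon+\delta)|I|+N .$$

We use the following standard consequence of Sauer's lemma and the $\varepsilon$-net theorem [19]. The set $C$ keeps one weight vector for each labeling of the sample.

*Lemma 1:* Let $D$ be a distribution on $\mathbb R^m$, and let $\eta,\beta\in(0,1/2)$. From $O((m\log(1/\eta)+\log(1/\beta))/\eta)$ draws, one can construct $C\subset\mathbb R^m$ with
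$$\log|C|=O(m\log(1/\eta)+\log(1/\beta))$$
that is an *$\eta$-cover* with probability at least $1-\beta$. That is, every $c\in\mathbb R^m$ has some $c'\in C$ with $D(h_c\ne h_{c'})\le\eta$.

### B. Algorithms

Write an instance in $\mathbb R^k$ as $(u,z)$, where $u\in\mathbb R^j$ contains the old features and $z\in\mathbb R^m$ the new ones. For fixed $u$, a linear classifier with weights $(a,c)$ is a threshold on $c\cdot z$. That threshold is determined by the probability of a positive prediction given $u$, and old labels carry information about this probability. Only $c$ should then need new labels. The difficulty is that the law of $z$ given $u$ cannot be estimated without assumptions. We replace it by a simulator that passes finitely many tests.

Let $H$ be a finite set of linear classifiers on $\mathbb R^k$. The *pattern* of $x$ is $\sigma(x)=(h(x))_{h\in H}$. A classifier is *$j$-simple* if it depends only on $(u,\sigma(x))$. Members of $H$ are $j$-simple, and a $j$-simple classifier is $j'$-simple for every $j'\ge j$.

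Let $\Sigma(u)$ be the set of patterns attained as $z$ ranges over $\mathbb R^m$. Viewing $(1,z)$ as a weight vector, Sauer's lemma gives
$$|\Sigma(u)|\le(|H|+1)^{m+1}. \tag{2}$$
For each $\sigma\in\Sigma(u)$, fix a point $z(u,\sigma)$ attaining it. This choice can be made semialgebraic, hence measurable.

A *simulator* $\mu$ assigns to each $u$ a distribution $\mu_u$ with full support on $\Sigma(u)$. For a function $\psi(u,\sigma)$, put
$$\psi^\mu(u)=\sum_{\sigma}\mu_u(\sigma)\psi(u,\sigma).$$
The expectation $\mathbb E\psi$ always refers to the real pair $(u,\sigma(x))$.

Given $\mu$, an accuracy $\gamma$, and a finite family $\mathcal G$ of $j$-simple classifiers, define the following objects.

1) For $p:\mathbb R^j\to[0,1]$ and $G\in\mathcal G$, let $\phi_{p,G}=\mathrm{sign}(p-G^\mu)$. An *update by $G$* replaces $p$ by $p-\gamma\phi_{p,G}$, clipped to $[0,1]$. Let $\mathcal P$ contain all functions reachable from $p\equiv1/2$ in at most $\lceil\gamma^{-2}\rceil$ updates.
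2) For $c\in\mathbb R^m$, define $F_{p,c}(u,\cdot)$ by accepting patterns in decreasing order of $c\cdot z(u,\sigma)$ until their $\mu_u$-mass is $p(u)$. Ties follow a fixed order, and the last pattern may be accepted fractionally. Thus $F_{p,c}$ is $j$-simple and $F_{p,c}^\mu=p$.
3) Let $D_\mu$ be the law of $z(u,\sigma)-z(u,\sigma')$, where $u$ comes from a real instance and $\sigma,\sigma'$ are drawn independently from $\mu_u$.

**Procedure Reduce$(\mathcal G,j)$**

1. Start with every $\mu_u$ uniform. Let $B=1+\lceil8(m+1)\gamma^{-2}\ln(|H|+1)\rceil$.
2. Repeat at most $B$ times, using fresh unlabeled instances:
   - Build a $\gamma^2$-cover $C$ for $D_\mu$.
   - Estimate $\mathbb E\psi-\mathbb E\psi^\mu$ within $\gamma/4$ for every test $\psi$ of the form $G\phi_{p,G}$, $|G-h|$, or $|F_{p,c}-h|$, where $G\in\mathcal G$, $p\in\mathcal P$, $h\in H$, and $c\in C$.
   - If every estimate is at most $3\gamma/4$ in absolute value, leave the loop.
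   - Otherwise take a violating $\psi$, and negate it if its estimate is negative. Multiply $\mu_u(\sigma)$ by $e^{\gamma\psi(u,\sigma)/2}$ and renormalize.
3. From labeled pairs $(u,y)$, estimate $\mathbb E[(p-y)\phi_{p,G}]$ within $\gamma$ for all $p\in\mathcal P$ and $G\in\mathcal G$.
4. Starting from $p\equiv1/2$, update by any $G$ whose estimate exceeds $2\gamma$. Stop when there is none, or after $\lceil\gamma^{-2}\rceil$ updates.
5. Return $\mathcal G'=\{F_{p,c}:c\in C\}$.

Algorithm 1 applies this procedure to successively smaller and more recent sets of labels.

**Algorithm 1: Recursive label reuse**

Set $q=\lceil d^{1/L}\rceil$, $\gamma=\varepsilon/(9\cdot2^{L-1})$, $m_0=0$, and $m_r=q+\dots+q^r$. In stage $k$:

1. Query and store the next $s$ instances.
2. Build a $\gamma$-cover $H$ for $\Pi_kx$, and set $\mathcal G=H$.
3. Let $R$ be the largest $r\le L-1$ with $m_r<k$.
4. For $r=R,\dots,1$, replace $\mathcal G$ by Reduce$(\mathcal G,k-m_r)$, using the labels from stages $k-m_r,\dots,k-m_{r-1}-1$.
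5. Output the member of $\mathcal G$ with the least empirical error on the labels of stage $k$.

Algorithm 2 instead keeps one labeled sample and tests whether it has become stale. In stage $k$, it builds an $(\varepsilon/4)$-cover $H_k$ for $\Pi_kx$. Let $\mathcal A_k$ be the partition generated by $H_1\cup\dots\cup H_k$, and put
$$\bar y_k=\mathbb E[y\mid\mathcal A_k],\qquad V_k=\mathbb E\bar y_k^2 .$$
A *paired query* asks for the label of one instance, waits for the next instance in the same cell of $\mathcal A_k$, and asks for that label too. The product of the two labels has mean $V_k$.

**Algorithm 2: Paired-query label reuse**

Set $\gamma=\varepsilon^2/64$, $\beta=\delta\gamma/8$, and $b=0$. In stage $k$:

1. Build $H_k$ and $\mathcal A_k$.
2. While $b<1$ and Test$(b)$ returns "high," increase $b$ by $\gamma$.
3. If $k=1$ or $b$ increased, replace the stored sample by $n=O(d\varepsilon^{-2}\log(1/\varepsilon\delta))$ fresh labeled examples, and set $j=k$.
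4. For each stored example, wait for a fresh instance in the same cell of $\mathcal A_j$, and give it the stored label.
5. Output the member of $H_k$ with the least error on these $n$ instances.

Test$(b)$ runs through $i=1,\dots,\lceil\log_2d\rceil$. At step $i$, it uses fresh paired queries to estimate $V_k$ with error below $\gamma/(2i(i+1))$, failing with probability at most $\beta2^{-i}$. If the estimate is below $b+\gamma/i$, it stops and returns "low." If this never happens, it returns "high."

### C. Analysis of the Error and Label Bounds

The first lemma shows that the old weights matter only through $h^\mu$.

*Lemma 2:* Let $C$ be a $\gamma^2$-cover for $D_\mu$. For every $h\in H$ there is $c'\in C$ such that, for every $p$,
$$\mathbb E\,|F_{p,c'}-h|^\mu\le\|p-h^\mu\|+2\gamma .$$

*Proof:* Let $h$ have weights $(a,c)$, let $c'$ cover $c$, and write $F=F_{p,c'}$. For fixed $u$, put $A_1=(h(1-F))^\mu$ and $A_2=((1-h)F)^\mu$. Then $A_1-A_2=h^\mu-p$, so
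$$|F-h|^\mu=A_1+A_2\le|p-h^\mu|+2\sqrt{A_1A_2}.$$
The product $A_1A_2$ is at most the probability, for independent $\sigma,\sigma'\sim\mu_u$, that
$$h(\sigma)=1,\quad h(\sigma')=0,\quad F(u,\sigma)<1,\quad F(u,\sigma')>0 .$$
Let $\Delta=z(u,\sigma)-z(u,\sigma')$. The first two conditions give $c\cdot\Delta>0$, because $a\cdot u$ cancels. The last two give $c'\cdot\Delta\le0$. Hence $\mathbb E[A_1A_2]\le\gamma^2$, and Jensen's inequality finishes the proof. ∎

*Lemma 3:* Reduce can be run with $O(\gamma^{-4}\log(2|\mathcal G|/\beta))$ labeled pairs $(u,y)$ and $\mathrm{poly}(m,\log|H|,\log|\mathcal G|,1/\gamma,\log(1/\beta))$ unlabeled instances so that
$$\log|\mathcal G'|=O(m\log(1/\gamma)+\log(B/\beta))$$
and, with probability at least $1-\beta$, every $h\in H$ satisfies
$$\mathrm{dist}(h,\mathcal G')\le2\,\mathrm{dist}(h,\mathcal G)+\mathrm{err}(h)+8\gamma . \tag{3}$$

*Proof:* We have $\log|\mathcal P|=O(\gamma^{-2}\log(2|\mathcal G|))$. Each sample is independent of the functions estimated on it. By Lemma 1, Hoeffding's inequality, and a union bound, the stated sample sizes make all covers and estimates valid with probability at least $1-\beta$. Lemma 1 also bounds $|\mathcal G'|$. We now work on this event.

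Consider the nonnegative potential $\mathbb E[-\ln\mu_u(\sigma(x))]$. By (2), it starts at no more than $(m+1)\ln(|H|+1)$. A violating test has $|\psi|\le1$ and $\mathbb E\psi-\mathbb E\psi^\mu\ge\gamma/2$. By Hoeffding's lemma, reweighting lowers the potential by at least
$$\frac\gamma2(\mathbb E\psi-\mathbb E\psi^\mu)-\frac{\gamma^2}8\ge\frac{\gamma^2}8 .$$
So step 2 leaves its loop within $B$ rounds, and every final test satisfies
$$|\mathbb E\psi-\mathbb E\psi^\mu|\le\gamma. \tag{4}$$

In step 4, each update lowers $\mathbb E(p-y)^2$ by at least $2\gamma^2-\gamma^2$. This quantity starts at $1/4$, so the cap on updates is not reached. The final $p$ therefore satisfies $\mathbb E[(p-y)\phi_{p,G}]\le3\gamma$ for every $G\in\mathcal G$.

Fix $h$, let $G$ be its nearest member of $\mathcal G$, and write $\phi=\phi_{p,G}$. Applying (4) to the three kinds of test, and Lemma 2 in the last line, gives
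$$
\begin{aligned}
\|p-G^\mu\|&=\mathbb E[(p-G^\mu)\phi]\le\mathbb E[(p-y)\phi]+\mathbb E[(y-G)\phi]+\gamma\le\mathrm{err}(G)+4\gamma,\\
\|G^\mu-h^\mu\|&\le\mathbb E\,|G-h|^\mu\le\|G-h\|+\gamma,\\
\|F_{p,c'}-h\|&\le\|p-h^\mu\|+3\gamma .
\end{aligned}
$$
Combining these with $\mathrm{err}(G)\le\mathrm{err}(h)+\|G-h\|$ proves (3). ∎

*Theorem 1:* For every integer $L\ge1$, Algorithm 1 is instance-irrelevant and $(2^{L-1},\varepsilon,\delta)$-accurate with
$$s=O\big(16^L\varepsilon^{-4}d^{1/L}\Lambda\big),\qquad \Lambda=\log\frac{2^Ld}{\varepsilon\delta},$$
and $N=\mathrm{poly}(d,2^L/\varepsilon,\log(1/\delta))$.

*Proof:* Fix $k$. Give the cover, each call to Reduce, and the final selection failure probability $\beta=\delta/(d(L+1))$. These steps use disjoint samples.

Since $q\ge2$, we have $m_r\le2q^r$. Also $k\le2q^{R+1}$, because either $R=L-1$ or $k\le m_{R+1}$. By Lemmas 1 and 3, the family entering call $r$ consists of $(k-m_r)$-simple classifiers and has $\log|\mathcal G|=O(q^{r+1}\Lambda)$.

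That call receives $sq^r$ labeled examples, all showing the first $k-m_r$ features. Thus $s=O(\gamma^{-4}q\Lambda)$ suffices. The final family has $\log|\mathcal G|=O(q\Lambda)$, so the last $s$ labels estimate all its errors within $\gamma$.

Choose $h\in H$ with $\mathrm{err}(h)\le\mathrm{OPT}_k+\gamma$. By (3), each call at most doubles
$$\mathrm{dist}(h,\mathcal G)+\mathrm{err}(h)+8\gamma .$$
The distance is initially zero. Hence, for the final family,
$$\mathrm{err}(G_k)\le\mathrm{dist}(h,\mathcal G)+\mathrm{err}(h)+2\gamma\le2^R(\mathrm{OPT}_k+9\gamma)\le2^{L-1}\mathrm{OPT}_k+\varepsilon .$$
A union bound over $k$ gives (1). Lemmas 1 and 3 give the bound on $N$. ∎

Taking $L=\lceil\frac12\sqrt{\log_2d}\,\rceil$ yields the separable case.

*Corollary 1:* With $2^{O(\sqrt{\log d})}\varepsilon^{-4}\log(1/\varepsilon\delta)$ labels per stage and polynomial $N$, Algorithm 1 has, with probability at least $1-\delta$, error at most $\varepsilon$ at every stage where $\mathrm{OPT}_k=0$.

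This does not follow from VC dimension alone. Let the old features encode a uniform $i\in[d-1]$, let the last feature $z$ be uniform on $[0,2]$, and let $y=\mathbb I(w_i<z<w_i+1)$ with $w\in\{0,1\}^{d-1}$. For this intersection of two halfspaces, all earlier labels are fair coins, and the last stage needs $\Omega(d)$ labels.

*Theorem 2:* Algorithm 2 is $(1,\varepsilon,\delta)$-accurate with
$$Q=O\big((d\varepsilon^{-4}+\varepsilon^{-6}\log^6d)\log(1/\varepsilon\delta)\big),\qquad N=\exp\big(O(d^2\log(1/\varepsilon\delta))\big).$$

*Proof:* Build each cover with failure probability $\delta/(4d)$. Then $\log|H_k|=O(d\log(1/\varepsilon\delta))$.

*The tests.* At most $\lceil1/\gamma\rceil$ tests return "high," and at most $d$ return "low." If $V_k\ge b+2\gamma$, a test returns "low" with probability at most $\beta$. Up to and including the first such error, at most $\lceil1/\gamma\rceil+1$ tests are run under this condition. If $V_k\le b-\gamma$, a test returns "high" only when its last estimate fails, which has probability at most $\beta/d$.

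So, except with probability $4\beta/\gamma=\delta/2$, neither error ever occurs. Then step 4 always has $V_k\le b+2\gamma$ and $V_j\ge b-2\gamma$. The partitions are nested, so
$$\mathbb E(\bar y_k-\bar y_j)^2=V_k-V_j\le4\gamma .$$

*Accuracy.* The covers and tests never use the stored samples. Conditional on the covers and tests, step 4 produces i.i.d. examples with the true law of $\Pi_kx$ and conditional label mean $\bar y_j$. Let $\mathrm{err}_j$ denote error under this law. Every $h\in H_k$ is $\mathcal A_k$-measurable, so
$$|\mathrm{err}(h)-\mathrm{err}_j(h)|=|\mathbb E[(1-2h)(\bar y_k-\bar y_j)]|\le2\sqrt\gamma=\varepsilon/4 .$$
Except with probability $\delta/4$, the empirical errors are within $\varepsilon/8$ of $\mathrm{err}_j(h)$ for all $k$ and $h\in H_k$. Hence
$$\mathrm{err}(G_k)\le\min_{h\in H_k}\mathrm{err}(h)+3\varepsilon/4\le\mathrm{OPT}_k+\varepsilon.$$

*Labels.* Step $i$ of a test uses $O(i^5\gamma^{-2}\log(1/\beta))$ labels. If a test returns "low" at step $i\ge2$, its last two estimates differ by more than $\gamma/(i(i-1))$, so one of them failed. This has probability at most $3\cdot2^{-i}$, whatever the value of $V_k$.

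Each test therefore contributes $O(\gamma^{-2}\log(1/\beta))$ expected labels on the event that it returns "low." The "high" tests cost $O(\gamma^{-3}\log^6d\,\log(1/\beta))$ in total, and the stored samples cost $O(n/\gamma)$. These terms sum to the stated $Q$.

*Instances.* The expected wait to match a random instance is at most the number of cells. By Sauer's lemma, this is at most $(1+\sum_k|H_k|)^d$, which gives the bound on $N$. ∎

## IV. Extension to Multiclass Classification

### A. Problem Formulation

With $K$ classes, a linear classifier predicts $\arg\max_rW^r\cdot\Pi_kx$, breaking ties toward the smaller index. We identify labels with vertices of the probability simplex and let classifiers take values in the simplex. Reading $|\cdot|$ as half the $\ell_1$ norm, the definitions of Section III-A are unchanged.

### B. Analysis of the Multiclass Bounds

*Theorem 3:* Fix $K$, and allow constants and polynomial degrees to depend on it. Then Theorem 2 holds for $K$ classes. Theorem 1 holds with $\alpha=(2K-2)^{L-1}$ and with $2^L$ and $16^L$ replaced by $(2K-2)^L$ and $(2K-2)^{4L}$. Consequently, Corollary 1 also holds.

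*Proof:* A prediction is determined by fewer than $K^2$ comparisons, each linear in $W$ and in $x$. Applying Lemma 1 in $\mathbb R^{Kk}$ to a uniformly chosen comparison gives covers. In the counts of patterns and cells, $|H|$ becomes $K^2|H|$.

For Theorem 2, replace the product of two labels by the indicator that they agree. Its mean is $V_k=\mathbb E\langle\bar y_k,\bar y_k\rangle$. Then
$$|\mathrm{err}(h)-\mathrm{err}_j(h)|=|\mathbb E\langle h,\bar y_k-\bar y_j\rangle|\le\sqrt{V_k-V_j},$$
and the rest of the proof is unchanged.

For Theorem 1, let $\phi_{p,G}$ be the indicator vector of $\{r:p_r>G_r^\mu\}$, and read products as inner products. Start from uniform $p$, and update by projecting $p-\gamma\phi_{p,G}/K$ onto the simplex. Each update lowers the mean squared Euclidean error by at least $\gamma^2/K$, so we allow $\lceil K/\gamma^2\rceil$ updates.

For $c=(c^1,\dots,c^K)$, let $F_{p,c}(u,\cdot)$ maximize $\big(\sum_rF_r\,c^r\cdot z\big)^\mu$ subject to $F^\mu=p$. It remains to replace Lemma 2.

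Let $h$ have new-feature weights $c$, and let $F=F_{p,c'}$. For fixed $u$, consider the flow $A_{rr'}=(h_rF_{r'})^\mu$ between distinct classes. Its total mass is $|F-h|^\mu$. It decomposes into simple paths of total weight $|p-h^\mu|$ and at most $K^K$ simple cycles.

Fix a cycle $r_1,\dots,r_t,r_{t+1}=r_1$. Draw $\sigma_1,\dots,\sigma_t$ independently from $\mu_u$, and define
$$S(c)=\sum_i(c^{r_i}-c^{r_{i+1}})\cdot z(u,\sigma_i).$$
With probability at least $\prod_iA_{r_ir_{i+1}}$, we have $h(\sigma_i)=r_i$ and $F_{r_{i+1}}(u,\sigma_i)>0$ for every $i$. On this event $S(c)>0$: the old-feature terms cancel, and the tie rule makes at least one comparison strict. Also $S(c')\le0$, since otherwise shifting mass around the cycle would improve $F$.

Because $S$ is linear, we can apply Lemma 1 in $\mathbb R^{Km}$ to a uniformly chosen cycle. This gives a cover in which some $c'$ makes the disagreement probability at most $(\gamma/K^{K+1})^K$ for every cycle. A cycle's weight is at most $(\prod_iA_{r_ir_{i+1}})^{1/t}$, so by Jensen's inequality all cycles together have expected mass at most $\gamma$. Thus
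$$\mathbb E\,|F-h|^\mu\le(K-1)\|p-h^\mu\|+\gamma .$$
So (3) holds with its right side multiplied by $K-1$. The quantity that doubled in Theorem 1 now grows by a factor of at most $2K-2$. Taking $\gamma=\varepsilon/(9(2K-2)^{L-1})$ completes the proof. ∎

## V. Lower Bounds and Comparison of Query Strategies

### A. Labels per Feature

The factor of two lost in each call to Reduce is unavoidable.

*Theorem 4:* Let $L\ge1$ be an integer, $1\le\alpha<2^L$, and $0<\kappa<1/L$. There is $\varepsilon>0$ such that, for all large $d$, no instance-irrelevant learner with $s\le d^\kappa$ is $(\alpha,\varepsilon,\varepsilon)$-accurate. This holds even if the learner knows the distribution of $x$.

*Proof:* Choose $\lambda\in(0,1/2)$ with $\alpha(2^{-L}+2\lambda)<1-\lambda$, and an integer $t\ge2$ with $t(1/L-\kappa)>1$. We construct a random $P$ with a fixed distribution of $x$.

*1) Hidden variables.* Let $n=\lfloor(d/3)^{1/L}\rfloor$. Take a complete $n$-ary tree with leaves at level 1 and root at level $L+1$. Set $\tau_{\rm root}=1$. For each other node $\nu$, let $\tau_\nu$ be its parent's value times an independent Bernoulli$(\lambda)$ variable. At level $g$, put $T_\nu=\tau_\nu/\lambda^{L-g+1}$, and for $g\le L$ put
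$$\zeta_\nu=T_\nu-T_{{\rm parent}(\nu)}.$$
Given $\tau_{{\rm parent}(\nu)}=i\in\{0,1\}$, the variable $\zeta_\nu$ has a mean-zero law $A_i$ that depends only on $i$ and the level.

We now hide $i$ from the first $t$ moments. The moments of $A_1-A_0$ of orders 0 and 1 vanish. Solving a Vandermonde system therefore gives a signed measure on $\{0,M,\dots,tM\}$ with the same moments of orders $0,\dots,t$ and with weights $O(M^{-2})$. Write it as $B_0-B_1$, where $B_0,B_1$ are nonnegative and have equal mass $\pi=O(M^{-2})$.

Independently at each node, let $\zeta'_\nu=\zeta_\nu$ with probability $1/(1+\pi)$, and otherwise draw $\zeta'_\nu$ from $B_i/\pi$. Its conditional law is $(A_i+B_i)/(1+\pi)$, whose first $t$ moments do not depend on $i$. Also $\mathbb E|\zeta'_\nu-\zeta_\nu|=O(1/M)$. Fix $M$ so that this is at most $\lambda/L$.

*2) Examples.* Independently draw a uniform leaf $I_1$, uniform bits $v\in\{0,1\}^L$, and a uniform $z\in[-1,1]$. Let $I_g$ be the level-$g$ ancestor of $I_1$. For a bit string, let $\chi$ be $-1$ raised to the sum of its bits. Let $\ell$ be the largest index with $v_\ell=1$, taking $\ell=1$ if $v=0$. Define
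$$\theta=\rho\chi(v)\Big(1+\sum_{g=\ell}^L\zeta_{I_g}\Big)=\rho\chi(v)T_{I_\ell},\qquad \theta'=\rho\chi(v)\Big(1+\sum_{g=\ell}^L\zeta'_{I_g}\Big).$$
Here $\rho>0$ is a constant, independent of $d$, small enough that $|\theta|,|\theta'|\le1$ always.

The label is $y=\mathbb I(z<\theta')$. Averaged over the hidden variables, it differs from the *ideal label* $\mathbb I(z<\theta)$ with probability at most $\lambda\rho/2$.

Let $J$ be the interval between $0$ and $\rho\chi(v)/\lambda^{L-\ell+1}$. The ideal label differs from $\mathbb I(z<0)$ exactly when $z\in J$ and $\tau_{I_\ell}=1$. Given $I_1$ and $v$, this has probability $\rho/2$.

The features arrive in blocks $g=1,\dots,L$, where block $g$ is the one-hot encoding of $(I_g,v_{<g})$. One final feature follows. It equals $-\chi(v)4^{-\ell}/2$ if $v\ne0$ and $z\in J$, and $-\mathrm{sign}(z)$ otherwise. For $n\ge4$, there are $k\le3n^L\le d$ features so far. Set the remaining features to zero, and consider $G_k$.

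*3) A good linear classifier.* Give the final feature weight 1, and let the blocks contribute
$$a=-\sum_{g=1}^L4^{-g}\chi(v_{<g})\tau_{I_g}.$$
Since $|a|\le1/3$, the prediction is $\mathbb I(z<0)$ whenever $v=0$ or $z\notin J$.

Suppose $v\ne0$, $z\in J$, and either $\ell=1$ or $\tau_{I_{\ell-1}}=0$. The terms with $g<\ell$ then vanish, so $a=4^{-\ell}(\chi(v)\tau_{I_\ell}+r)$ with $|r|\le1/3$. The prediction therefore equals the ideal label.

Thus the classifier can miss the ideal label only in two cases:

- $v=0$, $z\in J$, and $\tau_{I_1}=1$, which has probability $2^{-L}\rho/2$;
- $\ell\ge2$, $z\in J$, and $\tau_{I_{\ell-1}}=1$, which has probability at most $\lambda\rho/2$.

Consequently,
$$\mathbb E\,\mathrm{OPT}_k\le(2^{-L}+2\lambda)\rho/2. \tag{5}$$

*4) What the learner sees.* The queried instances of an instance-irrelevant learner are i.i.d., and its other instances carry no information about the hidden variables. We may therefore give it exactly $s$ labeled examples per stage. During block $g$ we may also reveal all of $(I_1,v_{<g})$.

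The coefficient of $\zeta'_{I_{g'}}$ in $\theta'$ is $\rho\chi(v)\mathbb I(v_{>g'}=0)$, which averages to zero over $v_{g'}$. So the probability of a label observed during block $g$ is an affine function of the $\zeta'_{I_{g'}}$ with $g'<g$.

Call a labeled example *late* for a level-$g$ node if it passes through that node and is drawn after block $g$, up to stage $k$. There are at most $2^Ln^{L-g}$ such stages, so a node has at most $2^Ls/n$ late examples in expectation. The probability that some node has more than $t$ is at most
$$2n^L(2^Ls/n)^{t+1}=o(1).$$
Call a leaf *fresh* if none of $I_1,\dots,I_L$ has a late example. A uniform leaf is fresh with probability $1-o(1)$.

Condition on the revealed parts of the labeled instances. Suppose no node has more than $t$ late examples, and fix a fresh leaf. The subtrees below the root are independent, and this leaf's subtree has no example from stage $k$. The likelihood of the labels in that subtree is a polynomial in the $\zeta'_\nu$. It has degree at most $t$ in each variable and involves no variable on the leaf's path.

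Integrate out the off-path variables level by level, starting at the leaves. Given the higher levels, the variables at one level are independent, and their first $t$ moments are constants. The resulting likelihood does not depend on the path variables. Their posterior therefore equals their prior.

Since $\Pr(\tau_{I_\ell}=1)\le1/2$, the best prediction of the ideal label at a fresh leaf is $\mathbb I(z<0)$, with error $\rho/2$. Hence
$$\mathbb E\,\mathrm{err}(G_k)\ge(1-\lambda-o(1))\rho/2. \tag{6}$$
An $(\alpha,\varepsilon,\varepsilon)$-accurate learner would have $\mathbb E\,\mathrm{err}(G_k)\le\alpha\,\mathbb E\,\mathrm{OPT}_k+2\varepsilon$. For small $\varepsilon$ and large $d$, this contradicts (5) and (6). ∎

Theorems 1 and 4 together identify the optimal exponent of $d$ as $\varepsilon$ and $\delta$ tend to zero. It is $1$ for $\alpha\in[1,2)$, $1/2$ for $\alpha\in[2,4)$, $1/3$ for $\alpha\in[4,8)$, and so on.

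### B. Total Number of Labels

We now let the learner divide its labels among the stages adaptively.

*Theorem 5:* The following hold for all large $d$, with constants independent of $d$ and $N$.

(a) If $1\le\alpha<2$ and $\varepsilon<(2-\alpha)/4$, every instance-irrelevant $(\alpha,\varepsilon,1/4)$-accurate learner has $Q=\Omega(d^2)$.

(b) If $r\ge1$ is an integer and $\varepsilon<1/(2r+2)$, every $(1,\varepsilon,1/4)$-accurate learner has $Q=\Omega(d^2N^{-1/r})$.

*Proof:* Use labels $\pm1$, put $n=\lfloor d/2\rfloor$, and take $r=1$ in part (a). Draw $2r$ independent uniform indices $i_1,i'_1,\dots,i_r,i'_r\in[n]$, and reveal them to the learner. The first $n$ features are $u=\sum_l(e_{i_l}-e_{i'_l})$. The next $n$ are independent fair signs $z_1,\dots,z_n$. Any remaining feature is zero.

Under $P_0$, the label is an independent fair sign. For $k\in[n]$ and $w\in\{\pm1\}^n$, let $P_{k,w}$ have
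$$y=z_k\prod_lw_{i_l}w_{i'_l}.$$

The classifier $\mathrm{sign}(w\cdot u+z_k)$ is correct when $w\cdot u=0$. This event is the equality of two i.i.d. sums with at most $r+1$ possible values, so its probability is at least $1/(r+1)$. Otherwise $|w\cdot u|\ge2$, and the conditional error is $1/2$. Thus
$$\mathrm{OPT}_{n+k}\le\frac12-\frac1{2r+2}.$$
In both parts, accuracy requires $\mathrm{err}(G_{n+k})\le1/2-\Delta$ for a constant $\Delta>0$.

Associate with each instance the vector $u\bmod2\in\mathbb F_2^n$. The vectors of $t$ independent instances sum to zero only if their $2rt$ indices can be matched in equal pairs. This has probability at most $(2rt/n)^{rt}$. Among $N'$ instances, the probability that some set of at most $q$ is linearly dependent is therefore at most
$$\sum_{1\le t\le q}\binom{N'}t\Big(\frac{2rt}n\Big)^{rt}\le\sum_{1\le t\le q}\Big(\frac{e(2r)^rN'q^{r-1}}{n^r}\Big)^t. \tag{7}$$

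In part (a), take $q=cn$ and apply (7) to the first $\lfloor q\rfloor$ queried instances of a stage, which are i.i.d. In part (b), take $q=cnN^{-1/r}$ and apply (7) to the first $\lfloor100N\rfloor$ instances of the stage. More are drawn with probability at most $0.01$. For a small constant $c$, (7) is at most $0.01$ in both cases.

Suppose $Q\le nq/100$. Under $P_0$, some stage $n+k$ uses at most $q/100$ labels in expectation. Let $E$ be the event that this stage queries at most $q$ instances and that their vectors are linearly independent. Then $P_0(E)\ge0.9$.

Now run the learner on $P_{k,w}$ with $w$ uniform. Before stage $n+k$, the hidden $z_k$ makes all labels fair signs independent of $w$. During that stage, each label is again fair as long as the queried vectors remain independent. So $E$ still has probability at least $0.9$. Given a transcript in $E$, the coordinates of $w$ outside the at most $2rq$ indices queried in that stage remain independent fair signs.

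Fix such a transcript. We can write
$$1-2\,\mathrm{err}(G_{n+k})=\mathbb E_{\mathbf i}\Big[g(\mathbf i)\prod_lw_{i_l}w_{i'_l}\Big],$$
where $\mathbf i$ is the index tuple and $|g|\le1$ does not depend on $w$. Tuples with a repeated or queried index have probability at most $4r^2(q+1)/n$. For two of the other tuples, the products are uncorrelated unless their index sets coincide. Hence the conditional mean of $|1-2\,\mathrm{err}(G_{n+k})|$ is at most
$$4r^2(q+1)/n+\sqrt{(2r)!}\,n^{-r}\le\Delta/5$$
for small $c$ and large $n$.

By Markov's inequality, the learner succeeds with conditional probability at most $0.1$. It therefore fails with probability above $0.8$ for some $w$, a contradiction. So $Q>nq/100$. ∎

For small fixed $\varepsilon$ and $\delta$, retraining at every stage uses $O(d^2)$ labels. Every learner needs $\Omega(d)$ labels, even to learn random labels on the coordinate vectors. At $\alpha=1$, the optimal total cost is therefore $\Theta(d)$ with instance-regulated queries and $\Theta(d^2)$ with instance-irrelevant queries. By part (b), attaining the linear cost requires $N\ge d^{\Omega(1/\varepsilon)}$.

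## VI. Conclusion and Future Work

For linear classification, labels bought before a feature appears keep much of their value under every distribution. They reduce the cost of a new feature to $d^{o(1)}$ labels on separable data. Under arbitrary noise, the exponent of that cost for instance-irrelevant queries is exactly $1/(1+\lfloor\log_2\alpha\rfloor)$. On long streams, instance-regulated queries achieve $\alpha=1$ at a constant amortized cost per feature. This establishes a worst-case advantage for the kind of querying advocated in [1], although through a different query rule.

Three questions remain open. Can Corollary 1 be achieved in polynomial time, or with polylogarithmically many labels per feature? What is the optimal per-stage cost for instance-regulated learners? For each fixed $\varepsilon$, can Theorem 2 be achieved with a number of instances polynomial in $d$?

## References

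[1] Y. Liu, X. Fan, W. Li, and Y. Gao, "Online passive-aggressive active learning for trapezoidal data streams," *IEEE Trans. Neural Netw. Learn. Syst.*, 2022, doi: 10.1109/TNNLS.2022.3178880.

[2] Q. Zhang, P. Zhang, G. Long, W. Ding, C. Zhang, and X. Wu, "Online learning from trapezoidal data streams," *IEEE Trans. Knowl. Data Eng.*, vol. 28, no. 10, 2016.

[3] J. Lu, P. Zhao, and S. C. H. Hoi, "Online passive-aggressive active learning," *Mach. Learn.*, vol. 103, no. 2, 2016.

[4] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni, "Worst-case analysis of selective sampling for linear classification," *J. Mach. Learn. Res.*, vol. 7, 2006.

[5] C. Xu, X. Tang, L. Zhang, and C. Hou, "On the generalization of feature incremental learning," in *Proc. IJCAI*, 2025.

[6] Y. Yang and F. Yao, "Online sparse regression with expanding observables," arXiv:2606.00478.

[7] B. M. Risebrow and T. B. Berrett, "Semi-supervised linear regression with missing covariates," arXiv:2602.13729.

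[8] Y. Kou, Y. Wang, and R. Meka, "Learning with erasures," arXiv:2612.39885.

[9] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, no. 2, 1985.

[10] O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," in *Proc. COLT*, 2019.

[11] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *Proc. CCC*, 2009.

[12] S. Vadhan and C. J. Zheng, "A uniform min-max theorem with applications in cryptography," in *Proc. CRYPTO*, 2013.

[13] D. Jetchev and K. Pietrzak, "How to fake auxiliary input," in *Proc. TCC*, 2014.

[14] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, no. 2, 1999.

[15] L. Devroye, L. Györfi, G. Lugosi, and H. Walk, "A nearest neighbor estimate of the residual variance," *Electron. J. Statist.*, vol. 12, no. 1, 2018.

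[16] R. R. Andridge and R. J. A. Little, "A review of hot deck imputation for survey non-response," *Int. Statist. Rev.*, vol. 78, no. 1, 2010.

[17] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, no. 2, 2019.

[18] A. Daniely, "Complexity theoretic limitations on learning halfspaces," in *Proc. STOC*, 2016.

[19] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, no. 4, 1989.
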